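# The least amount of noise carried by an atom of a Non Negative Basis Pursuit Denoising model

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Non Negative Basis Pursuit Denoising model accepts any dictionary, and its data fidelity term can be replaced by any convex function. We ask whether these two freedoms can reduce the noise that each selected atom brings into the result.

Let the datum be a fixed image plus Gaussian white noise of variance $\sigma^2$. Fix a dictionary of $P$ atoms and a convex data fidelity term, and break ties between solutions lexicographically. Let $d$ be the expected number of selected atoms. We prove that, as $d/P\to0$, the total variance of the reconstructed image is at least
$$(1-o(1))\,\frac{\sigma^2 d}{\log(P/d)},$$
uniformly in the dictionary, the data fidelity term and the image. The constant $1$ is that of soft thresholding in an orthonormal basis, so it cannot be improved.

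For the coefficients of normalized atoms, we prove that soft thresholding has exactly the least variance, at every level of sparsity.

**AMS Classification:** 62J07, 60E15, 90C25, 94A12

**Keywords:** Basis Pursuit, Lasso, sparsity, degrees of freedom, reverse Poincaré inequality

## 1 Introduction

### 1.1 Recollection on the model

Malgouyres and Zeng [12] designed the Predual Proximal Point Algorithm (PPPA) for the model
$$(D)\qquad \min\{x^t\mathbf 1_P \;:\; x\ge0,\ \|Ax-b\|_2\le\tau\}.$$
The $P$ columns of $A$ are the atoms and $b\in\mathbb R^N$ is the datum. They stress that the user may shape the dictionary at will, and they suggest that another data fidelity term might improve the model. This leads to the family
$$(D_\varphi)\qquad \min_{x\ge0}\ \varphi(b-Ax)+x^t\mathbf 1_P,$$
with $\varphi$ convex.

The indicator function of a ball gives $(D)$. With a symmetric dictionary, $\varphi=\|\cdot\|_2^2/\lambda$ gives the Lasso and the indicator function of $\{0\}$ gives Basis Pursuit. The square-root Lasso, the Dantzig selector and the inner problem of the PPPA (for a fixed proximal center) are also of this form.

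One criterion reported in the experiments of [12] is the proportion of atoms in use. We ask what this proportion implies about the noise left in the result.

Least squares on $d$ prescribed independent atoms has variance $\sigma^2$ per atom. Soft thresholding in an orthonormal basis can have as little as $\sigma^2/\log(P/d)$ per atom, to first order, because the selected coefficients barely exceed the threshold. A redundant dictionary might do better still, since the errors on correlated atoms can cancel in the sum $Ax$. Our question is therefore:

> For a given sparsity, can a choice of $A$ and $\varphi$ make the result less noisy than soft thresholding?

We show that, to first order as $d/P\to0$, it cannot. This depends on the $l^1$ regularization, and not on sparsity alone. Adding a quadratic penalty on $x$, for instance, multiplies soft thresholding by an arbitrarily small factor without changing its support.

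### 1.2 Existing results relating sparsity and noise

#### 1.2.1 Degrees of freedom

For the Lasso, the total covariance between $b$ and $Ax$ equals $\sigma^2d$ [20, 18, 8]. Conditionally on the signed support, the coefficients have a truncated Gaussian law [9]. The sets of data leading to a given sparsity are studied in [11]. Section 2.1 derives the versions of these facts that we need.

#### 1.2.2 Bounds on the size of the support

For the Lasso, when $\lambda$ dominates the correlations between the noise and the atoms, the size of the support is bounded by a multiple of the squared error (see [4, (B.3)] and the discussion in [2, Section 3]). This multiple depends on $\lambda$ and on a largest (sparse) eigenvalue of $A^tA$. The error includes the bias, so the variance is not bounded from below.

Bellec and Zhang [3] bound the variance of the size of the Lasso support by a multiple of $d\log(eP/d)$; see [10] for dictionaries which are not in general position.

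Counting the possible supports, in the information-theoretic form of Russo and Zou [16], and using the degrees of freedom gives the right order of magnitude in our problem. We claim little novelty for that bound, which is point (1) of Theorem 2. Such an argument reaches at best half of the sharp bound (see Section 3.3). The other half is the main contribution of this paper.

#### 1.2.3 Gaussian dictionaries

Wang, Donhauser and Yang [19] determine, with its constant, the squared coefficient error of Basis Pursuit on noisy data, for an isotropic Gaussian design and a sufficiently sparse signal. Theorem 1 gives their lower bound, in expectation, for every design of full row rank with the same normalization and every signal (see Section 3.1).

### 1.3 Sketch of the proof

We condition on the support and the residual. This splits the variance into two parts. Each one is at least about $\sigma^2d/(2\log(P/d))$, unless their sum already exceeds the claimed bound.

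- The variance of the conditional mean is bounded from below by counting supports.
- The conditional variance needs two further arguments.
  1. We set aside a small fraction of the selected atoms. The other coefficients then fluctuate almost as independent exponential variables do. Each contributes its squared mean, times the squared distance from its atom to the span of those set aside.
  2. These contributions cannot all be small. To see this, we reveal atoms one at a time, at random, and follow the conditional expectation of the noise.

### 1.4 Notation and hypotheses

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\#$ for the cardinality. For a matrix $M$, $M^i$ is its $i$-th column and $M^J$ is the submatrix of the columns indexed by $J$. The orthogonal projector onto the span of $A^J$ is $\Pi_J$. For a random vector $Y$, we set $\operatorname{Var}Y=\mathbb E\|Y-\mathbb EY\|^2$, with the value $+\infty$ if $Y$ is not square integrable.

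We make the following hypotheses.

- $A$ is a deterministic $N$-by-$P$ matrix with nonzero columns.
- $\varphi:\mathbb R^N\to\mathbb R\cup\{+\infty\}$ is deterministic, proper, convex, lower semicontinuous and bounded from below.
- $(D_\varphi)$ is feasible for every $b$. This holds if $\varphi$ is finite or if, as in [12], the atoms positively generate $\mathbb R^N$.
- $b=b_0+\sigma\varepsilon$, where $b_0$ is deterministic, $\sigma>0$ and $\varepsilon$ is standard Gaussian.

The solution set is then nonempty and compact. We call $x=x(b)$ its lexicographically smallest element, which is measurable in $b$ by repeated use of [15, Theorem 14.37]. Some rule of this kind is needed, since repeated atoms could otherwise inflate the support. We put
$$y=Ax,\qquad r=b-y,\qquad I=\{i:x_i>0\},$$
$$p_i=\mathbb P(i\in I),\qquad d=\mathbb E\#I,\qquad L=\log(eP/d).$$
We assume $d>0$. In the proofs we take $\sigma=1$, which amounts to replacing $\varphi$ by $\varphi(\sigma\,\cdot)/\sigma$.

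Shannon entropy, differential entropy and relative entropy are denoted by $\operatorname{Ent}$, $h$ and $\operatorname{KL}$; see [5] for their standard properties. An event of probability $p$ has entropy at most $p\log(e/p)$. By subadditivity and concavity, a random subset $J$ of an $n$-element set, with $j=\mathbb E\#J$, satisfies
$$\operatorname{Ent}(J)\le\sum_i\operatorname{Ent}(\mathbf 1_{i\in J})\le j\log(en/j).\tag{1}$$

### 1.5 Organization of the paper

Section 2.1 describes the conditional law of the solution. Section 2.2 states the two theorems and proves the first. Sections 2.3 and 2.4 contain the lemmas needed for the second, which is proved in Section 2.5. Consequences are drawn in Section 3 and open questions are listed in Section 4.

## 2 Building the bounds

### 2.1 The conditional law of the solution

**Lemma 1.** *For every $b$, the columns of $A^I$ are independent. Moreover, $x(r+Ax')=x'$ for every $x'\ge0$ whose support is $I$.*

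*Proof.* Say that a vector *beats* another if its objective value is smaller, or if the values are equal and it is lexicographically smaller. If $u\neq0$ is supported in $I$ and $Au=0$, then for small $s>0$ one of $x\pm su$ beats $x$. This proves independence.

Suppose that $x'+u\ge0$ beats $x'$ for the datum $r+Ax'$. We have $u_i\ge0$ outside $I$, so $x+su\ge0$ for small $s>0$. For both data, the variation of the objective in the direction $u$ is given by the same convex function
$$s\mapsto\varphi(r-sAu)-\varphi(r)+s\,u^t\mathbf 1_P.$$
Hence $x+su$ beats $x$ for the datum $b$, a contradiction. □

Fix a possible support $I$. Let $W$ be the span of $A^I$ and let $K=A^I(0,\infty)^I$, an open cone of $W$. Two translates of $K$ lying in the same translate of $W$ always meet. By Lemma 1, the data with support $I$ in a given translate of $W$, if any, therefore share one residual $r$ and fill exactly $r+K$.

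Fubini's theorem now shows that, conditionally on $(I,r)$, the vector $x_I$ has a density proportional to
$$\exp\left(-\tfrac12\|A^Ix_I+r-b_0\|^2\right)\quad\text{on }(0,\infty)^I.\tag{2}$$
Since $A^Ix_I+r-b_0=\varepsilon$, integration by parts gives $\mathbb E[x_i(A^i)^t\varepsilon\mid I,r]=1$ for $i\in I$. Thus, whenever $\operatorname{Var}y<\infty$,
$$\mathbb E\,\varepsilon^ty=d.\tag{3}$$

### 2.2 The main statements

Let $Z$ be a standard Gaussian variable. Define
$$v(p)=\operatorname{Var}\,(Z-t)_+,\qquad\text{where }\mathbb P(Z>t)=p,$$
with $v(0)=0$ and $v(1)=1$. As $t\to\infty$, we have $\mathbb E(Z-t)_+^2\sim2p/t^2$, $\mathbb E(Z-t)_+\sim p/t$ and $t^2\sim2\log(1/p)$. Therefore
$$v(p)\sim\mathbb E(Z-t)_+^2\sim\frac p{\log(1/p)}\qquad(p\to0).\tag{4}$$

For the coefficients, the answer to our question is exact.

**Theorem 1.** *Under the hypotheses of Section 1.4,*
$$\sum_{i=1}^P\|A^i\|^2\operatorname{Var}x_i\ \ge\ \sigma^2\sum_{i=1}^Pv(p_i)\ \ge\ \sigma^2P\,v(d/P).$$
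*Both inequalities are equalities when $A=\mathrm{Id}$, $\varphi=\|\cdot\|^2/\lambda$ and $b_0$ is constant. This case gives every value of $d/P$ in $(0,1)$.*

*Proof.* We first check that $v$ is convex. Let $q$ be the Gaussian density at $t$ and let $a=\mathbb E(Z-t)_+=q-tp$. Then $v=p-ta-a^2$, and differentiation gives
$$v'(p)=\frac{2a(1-p)}q,\qquad v''(p)=\frac{2(v-p^2)}{q^2}.$$
As $p=\operatorname{Cov}(Z,(Z-t)_+)$, the Cauchy–Schwarz inequality gives $v\ge p^2$.

If $x_i(b)>0$, Lemma 1 gives $x_i(b+sA^i)=x_i(b)+s$ for $s>-x_i(b)$. For $s\le-x_i(b)$ this coordinate vanishes. Otherwise the same identity, applied from $b+sA^i$, would give $x_i(b)>-s$.

So, conditionally on the component of $\varepsilon$ orthogonal to $A^i$, the variable $\|A^i\|x_i$ has the law of $(Z-t)_+$ for some $t\in(-\infty,+\infty]$. The variance is at least the mean conditional variance, and Jensen's inequality gives $\|A^i\|^2\operatorname{Var}x_i\ge v(p_i)$. The second inequality is again Jensen's. In the stated case of equality, $x_i=(b_i-\lambda/2)_+$. □

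Theorem 1 does not control cancellations in $y=\sum_ix_iA^i$. Our main result does.

**Theorem 2.** *There is a universal constant $C$ such that, under the hypotheses of Section 1.4, points (1) and (2) below hold for every $A$, $\varphi$, $b_0$ and $\sigma$.*

1. $\displaystyle \operatorname{Var}y\ge\frac{\sigma^2d}{3L+2}.$

2. $\displaystyle \operatorname{Var}y\ge\left(1-CL^{-1/10}\right)\frac{\sigma^2d}{L}.$

3. *The leading constant in (2) is optimal for $(D)$ itself. There is a sequence of instances of $(D)$, with $A=[\mathrm{Id},-\mathrm{Id}]$, along which $L\to\infty$ and $\operatorname{Var}y\sim\sigma^2d/L$.*

### 2.3 What a few atoms reveal about the noise

The next lemma is a vector form of the information bound of [16].

**Lemma 2.** *Let $S$ be a random variable with finitely many values, which may depend on $\varepsilon$ in any way. Let $\Pi$ be an orthogonal projector determined by $S$, and let $\hat\varepsilon=\mathbb E[\varepsilon\mid S,\Pi\varepsilon]$. For every $\delta>0$,*
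$$\mathbb E\|\hat\varepsilon\|^2\le(1+\delta)\Big(2\operatorname{Ent}(S)+\log(1+1/\delta)\,\mathbb E\operatorname{rank}\Pi\Big).$$

*Proof.* Fix a value $s$ of positive probability, and freeze $\Pi$ at the corresponding projector, of rank $n$. On $\{S=s\}$ we have $\hat\varepsilon=\Pi\varepsilon+u$, where $u$ is a function of $\Pi\varepsilon$ with values in $\ker\Pi$. On the whole probability space, set
$$X=\frac{\|\Pi\varepsilon\|^2}{2(1+\delta)}+u^t\varepsilon-\frac{\|u\|^2}2.$$
Integrating first over $\ker\Pi$, we find $\mathbb Ee^X=(1+1/\delta)^{n/2}$. Also $\mathbb E[u^t\varepsilon\mid S=s]=\mathbb E[\|u\|^2\mid S=s]$. By Jensen's inequality,
$$\frac{\mathbb E[\|\hat\varepsilon\|^2\mid S=s]}{2(1+\delta)}\le\mathbb E[X\mid S=s]\le\log\frac{\mathbb Ee^X}{\mathbb P(S=s)}.$$
It remains to average over $s$. □

### 2.4 A Gaussian law truncated to a cone

We now bound from below the variance of the law (2), with no assumption on the angles of the cone.

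**Lemma 3.** *Let $M$ have $k\ge1$ independent columns. Let $x$ have a density proportional to $\exp(-\frac12\|Mx-u\|^2)$ on $(0,\infty)^k$, and put $\bar x=\mathbb Ex$ and $w=\operatorname{Var}(Mx)$. For $0<\delta\le1/6$ and $\gamma>0$, there are a number $T\ge0$ and a random set $J_0\subset\{1,\dots,k\}$ such that*
$$(1-3\delta)\,T\le w+20\,\gamma\sqrt{kw}/\delta,\tag{5}$$
$$\mathbb E\sum_i\bar x_i^2\operatorname{dist}(M^i,\operatorname{span}M^{J_0})^2\le(1+\delta)^2\,T,\tag{6}$$
$$\mathbb E\#J_0\le T/\gamma+30\sqrt{kw}/\delta^2.\tag{7}$$
*The number $T$ and the law of $J_0$ depend measurably on $u$.*

The comparison with exponential variables in the proof follows the maximum entropy idea of Barvinok and Hartigan [1]. The random sets come from volume sampling [7], in the determinantal form of [6].

*Proof.* **Step 1: normalization.** Let $z$ be the minimizer of $\frac12\|Mx-u\|^2-\sum_i\log x_i$ on $(0,\infty)^k$. It satisfies $(M^i)^t(Mz-u)=1/z_i$. Put
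$$\xi_i=x_i/z_i,\qquad B=M\operatorname{diag}(z),\qquad H=B^tB,$$
and let $\eta_1,\dots,\eta_k>0$ be the eigenvalues of $H$.

Let $\pi$ be the law of $k$ independent exponential variables of mean $1$. Expanding the square around $z$, we see that the law $\mu$ of $\xi$ is given by
$$\frac{d\mu}{d\pi}=\frac1{\mathcal Z}\exp\left(-\tfrac12\|B(\xi-\mathbf 1_k)\|^2\right),$$
where $\mathcal Z$ is a normalizing constant. We write $\bar\xi$ for its mean.

Let $H_J$ be the principal submatrix of $H$ indexed by $J$, with $\det H_\emptyset=1$. For $a>0$,
$$\nu_a(J)=\frac{a^{-\#J}\det H_J}{\det(\mathrm{Id}+H/a)}$$
is a probability law on subsets. Differentiating its normalization in $a$ gives $\mathbb E_{\nu_a}\#J=\sum_l\eta_l/(a+\eta_l)$. For $i\notin J$, we have
$$\det H_{J\cup\{i\}}=\det H_J\cdot\operatorname{dist}(B^i,\operatorname{span}B^J)^2.$$
Summing over $J$ and $i$ yields
$$\mathbb E_{\nu_a}\sum_i\operatorname{dist}(B^i,\operatorname{span}B^J)^2=a\,\mathbb E_{\nu_a}\#J.\tag{8}$$
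We define
$$j=\mathbb E_{\nu_1}\#J=\sum_l\frac{\eta_l}{1+\eta_l},\qquad T=\gamma\,\mathbb E_{\nu_\gamma}\#J=\sum_l\frac{\gamma\eta_l}{\gamma+\eta_l}.$$

**Step 2: the normalizing constant.** We claim that
$$-\log\mathcal Z\le\tfrac12\log\det(\mathrm{Id}+H)+j.\tag{9}$$
The function $F(c)=\mathbb E_\pi\exp(-\frac12\|B(\xi-\mathbf 1_k)-c\|^2)$ is log-concave, because marginals of log-concave functions are log-concave [13]. Moreover $F(0)=\mathcal Z$.

Let $Q$, of rank $n$, project onto the left singular vectors of $B$ for which $\eta_l\ge1$. Let $Y=QB(\xi-\mathbf 1_k)+g$, where $\xi\sim\pi$ and $g$ is an independent standard Gaussian vector of the range of $Q$. Denote the density of $Y$ by $f_Y$. For $c$ in that range,
$$F(c)=(2\pi)^{n/2}f_Y(c)\ \mathbb E\Big[e^{-\frac12\|(\mathrm{Id}-Q)B(\xi-\mathbf 1_k)\|^2}\,\Big|\,Y=c\Big].$$
Since $\mathbb EY=0$, two uses of Jensen's inequality give
$$\log\mathcal Z\ge\mathbb E\log F(Y)\ge\frac n2\log(2\pi)-h(Y)-\frac12\sum_{\eta_l<1}\eta_l.$$
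Gaussian laws maximize the entropy for a given covariance, so $h(Y)\le\frac12\sum_{\eta_l\ge1}\log(2\pi e(1+\eta_l))$. As $\frac12\sum_l\min(1,\eta_l)\le j$, we obtain (9).

**Step 3: removing a few coordinates.** Let $D_J\ge0$ be the relative entropy of the marginal of $\mu$ on $J^c$ with respect to that of $\pi$. The chain rule gives
$$D_J=\operatorname{KL}(\mu|\pi)+h(\xi_J\mid\xi_{J^c})-\sum_{i\in J}\bar\xi_i\le-\log\mathcal Z+h(\xi_J\mid\xi_{J^c}).$$
For fixed $\xi_{J^c}$, the projection of $B\xi$ onto the span of $B^J$ is an affine bijective function of $\xi_J$, with Jacobian $\sqrt{\det H_J}$. This projection has total variance at most $w$. Since conditioning reduces entropy,
$$h(\xi_J\mid\xi_{J^c})\le\frac{\#J}2\log\frac{2\pi e\,w}{\#J}-\frac12\log\det H_J,$$
both sides being zero for $J=\emptyset$. Together with (9), this gives
$$D_J\le j+\frac12\log\frac1{\nu_1(J)}+\frac{\#J}2\log\frac{2\pi e\,w}{\#J}.$$
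Put $D=\mathbb E_{\nu_1}D_J$. By (1) and concavity,
$$0\le D\le j\log\frac{e^2\sqrt{2\pi kw}}j.$$
The logarithm must be nonnegative, and $j\log(a/j)\le a/e$ for every $a>0$. Hence
$$j\le19\sqrt{kw},\qquad D\le7\sqrt{kw}.\tag{10}$$

**Step 4: proof of (5).** Let $R$ be the positive square root of $\gamma H(\gamma\,\mathrm{Id}+H)^{-1}$. Then $R^2\preceq H$, $R^2\preceq\gamma\,\mathrm{Id}$ and $\|R\|_F^2=T$.

Fix $J$, and let $\tilde R$ be obtained by projecting every column of $R$ onto the orthogonal complement of the span of $R^J$. The columns of $\tilde R$ indexed by $J$ vanish, its squared operator norm is at most $\gamma$, and
$$\|\tilde R\|_F^2\ge T-\gamma\#J,\qquad \mathbb E_\mu\|\tilde R(\xi-\bar\xi)\|^2\le w.$$
Put $s=\delta/\gamma$. As $\tilde R\xi$ depends only on $\xi_{J^c}$, the Gibbs variational inequality gives
$$\frac s2w+D_J\ge-\log\mathbb E_\pi\,e^{-\frac s2\|\tilde R(\xi-\bar\xi)\|^2}.\tag{11}$$

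We write the integrand as the characteristic function of a standard Gaussian vector $g\in\mathbb R^k$, and integrate in $\xi$ first. The characteristic function of an exponential variable has modulus $(1+t^2)^{-1/2}$. The expectation in (11) is therefore at most $\mathbb Ee^{-\Psi(g)^2/2}$, where
$$\Psi(g)=\Big(\sum_i\log\big(1+s\,(g^t\tilde R^i)^2\big)\Big)^{1/2}.$$
The function $t\mapsto\sqrt{\log(1+t^2)}$ is $1$-Lipschitz, because $\log(1+t^2)\ge t^2/(1+t^2)$. So $\Psi$ is $\sqrt\delta$-Lipschitz. From $\log(1+t)\ge t-t^2/2$ and $s\|\tilde R^i\|^2\le\delta$, we also get
$$\mathbb E\Psi^2\ge s\left(1-\tfrac32\delta\right)\|\tilde R\|_F^2.$$

Let $\mathcal N$ be the law of $g$. Talagrand's inequality [17] states that $W_2(\rho,\mathcal N)^2\le2\operatorname{KL}(\rho|\mathcal N)$ for every law $\rho$, where $W_2$ is the quadratic Wasserstein distance. Taking $\rho$ proportional to $e^{-\Psi^2/2}\mathcal N$, we obtain
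$$\begin{aligned}\mathbb E\Psi^2&\le\Big(\sqrt{\mathbb E_\rho\Psi^2}+\sqrt\delta\,W_2(\rho,\mathcal N)\Big)^2\\&\le(1+\delta)\big(\mathbb E_\rho\Psi^2+2\operatorname{KL}(\rho|\mathcal N)\big)\\&=-2(1+\delta)\log\mathbb Ee^{-\Psi^2/2}.\end{aligned}$$
Inserting the last two estimates in (11) gives
$$w+\frac{2\gamma}\delta D_J\ge\frac{1-\frac32\delta}{1+\delta}\|\tilde R\|_F^2\ge(1-3\delta)T-\gamma\#J.$$
Averaging under $\nu_1$ and using (10), we obtain (5).

**Step 5: choice of $J_0$.** Let $J_1=\{i:\bar\xi_i>1+\delta\}$. Relative entropy with respect to a product law is superadditive, and exponential laws maximize the entropy on $(0,\infty)$ for a given mean. Thus
$$D_J\ge\sum_{i\notin J}(\bar\xi_i-1-\log\bar\xi_i)\ge\frac{\delta^2}4(\#J_1-\#J).$$
Averaging under $\nu_1$ gives $\#J_1\le j+4D/\delta^2\le30\sqrt{kw}/\delta^2$.

Let $J_0$ be the union of $J_1$ and a set drawn from $\nu_\gamma$. Then (7) holds. Since $\bar x_iM^i=\bar\xi_iB^i$, (8) gives (6). Finally, $z$ and $\bar\xi$ are continuous in $u$, which gives the measurability. □

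### 2.5 Proof of Theorem 2

We write $V=\operatorname{Var}y$. In points (1) and (2) we may assume that $V$ is finite.

#### 2.5.1 Proof of Theorem 2, point (1)

Let $\hat\varepsilon=\mathbb E[\varepsilon\mid I,\Pi_I\varepsilon]$. This vector is centered and $\Pi_I\hat\varepsilon=\Pi_I\varepsilon$. By Lemma 2 and (1), for every $\delta>0$,
$$\mathbb E\|\hat\varepsilon\|^2\le(1+\delta)\big(2L+\log(1+1/\delta)\big)d.\tag{12}$$
Since $y$ lies in the span of $A^I$, (3) gives
$$d=\mathbb E\,\hat\varepsilon^t(y-\mathbb Ey)\le\sqrt{V\,\mathbb E\|\hat\varepsilon\|^2}.$$
The choice $\delta=1/2$ proves point (1).

#### 2.5.2 Proof of Theorem 2, point (2)

Put $\delta=L^{-1/10}$. Below, the constants in $O(\cdot)$ are universal. By taking $C$ large, we may assume that $\delta$ is below any given universal constant. We may also assume that
$$V\le d/L=\delta^{10}d,$$
since otherwise the claim holds.

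Let $\bar x=\mathbb E[x\mid I,r]$ and $m=A\bar x$. We split $V=V_1+V_2$, with
$$V_1=\mathbb E\|y-m\|^2,\qquad V_2=\operatorname{Var}m.$$
As $\varepsilon-y=r-b_0$ is fixed by the conditioning, $\mathbb E\,\varepsilon^t(y-m)=V_1$. By (3),
$$\mathbb E\,\varepsilon^tm=d-V_1\ge(1-\delta^{10})d.\tag{13}$$
We prove that $V_1$ and $V_2$ are both at least $(1-O(\delta))\,d/(2L)$.

**The bound on $V_2$.** The vector $m$ also lies in the span of $A^I$. The argument of Section 2.5.1, with (12) and (13), gives
$$V_2\ge\frac{(d-V_1)^2}{\mathbb E\|\hat\varepsilon\|^2}\ge(1-O(\delta))\frac d{2L}.\tag{14}$$

**Setting atoms aside.** Conditionally on $(I,r)$, apply Lemma 3 to the law (2), with $\gamma=\delta^7$. Draw $J_0\subset I$ using auxiliary randomness. If $I=\emptyset$, take $J_0=\emptyset$ and $T=w=0$. Define
$$U=\mathbb E\sum_i\bar x_i^2\,\|(\mathrm{Id}-\Pi_{J_0})A^i\|^2.$$
We have $\mathbb Ew=V_1$ and $\mathbb E\sqrt{w\,\#I}\le\sqrt{dV_1}\le\delta^5d$. So (5) gives $\mathbb ET\le V_1+O(\delta^{11}d)$. Then (6) and (7) give
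$$U\le V_1+O(\delta\,d/L),\qquad j_0:=\mathbb E\#J_0=O(\delta^3d).\tag{15}$$
By (1),
$$\operatorname{Ent}(J_0)\le j_0L+j_0\log(d/j_0)\le j_0L+d=O(\delta^3dL).\tag{16}$$

**Revealing atoms at random.** It remains to bound $U$ from below. We use a successive conditioning in the spirit of [14].

Let $i_1,\dots,i_P$ be independent of each other and of everything above. Each takes every value in $\{1,\dots,P\}$ with probability $\delta^2/P$, and the value $0$ otherwise. By convention, $\bar x_0=0$ and $A^0=0$. For $0\le n\le P$, put
$$I_n=J_0\cup\big(I\cap\{i_1,\dots,i_n\}\big),\qquad \varepsilon_n=\mathbb E\big[\varepsilon\mid i_1,\dots,i_n,\ J_0,\ I_n,\ \Pi_{I_n}\varepsilon\big].$$
The information at time $n$ determines the information at earlier times. So $(\varepsilon_n)$ is a centered martingale, and $\Pi_{I_n}\varepsilon_n=\Pi_{I_n}\varepsilon$.

Given $i_1,\dots,i_P$, the pair $S=(J_0,I_P)$ is determined by $J_0$ and the events $\{i_n\in I\}$. By (1), its entropy, averaged over the indices, is at most
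$$\operatorname{Ent}(J_0)+\delta^2\sum_{i=1}^P\operatorname{Ent}(\mathbf 1_{i\in I})\le\operatorname{Ent}(J_0)+\delta^2dL.$$
We apply Lemma 2 conditionally on the indices. Using (16), $\mathbb E\#I_P\le d$ and $\log(1+1/\delta)\le1/\delta=\delta^9L$, we get
$$\mathbb E\|\varepsilon_P\|^2\le(1+O(\delta))\,2\delta^2dL.\tag{17}$$
In particular, for every $n$,
$$|\mathbb E\,\varepsilon_n^tm|\le\sqrt{V_2\,\mathbb E\|\varepsilon_P\|^2}=O(\delta d).$$
By (13), it follows that
$$\mathbb E\,(\varepsilon-\varepsilon_n)^tm\ge(1-O(\delta))\,d.\tag{18}$$

Now let $n<P$ and $i=i_{n+1}$. If $\bar x_i>0$, then $i\in I_{n+1}$, so $\varepsilon^tA^i=\varepsilon_{n+1}^tA^i$. Moreover, $\Pi_{J_0}(\varepsilon_{n+1}-\varepsilon_n)=0$. Hence, almost surely,
$$\bar x_i\,(\varepsilon-\varepsilon_n)^tA^i=\bar x_i\,(\varepsilon_{n+1}-\varepsilon_n)^t(\mathrm{Id}-\Pi_{J_0})A^i.$$
The index $i_{n+1}$ is independent of $(\varepsilon,\varepsilon_n,\bar x,J_0)$. Taking expectations and using the Cauchy–Schwarz inequality on the right, we find
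$$\frac{\delta^2}P\,\mathbb E\,(\varepsilon-\varepsilon_n)^tm\le\Big(\mathbb E\|\varepsilon_{n+1}-\varepsilon_n\|^2\Big)^{1/2}\Big(\frac{\delta^2}P\,U\Big)^{1/2}.$$
We insert (18), square and sum over $n=0,\dots,P-1$. Martingale increments being orthogonal, this gives
$$(1-O(\delta))\,\delta^2d^2\le U\,\mathbb E\|\varepsilon_P\|^2.$$
By (17), $U\ge(1-O(\delta))\,d/(2L)$. By (15), the same bound holds for $V_1$. Adding (14) proves point (2).

#### 2.5.3 Proof of Theorem 2, point (3)

Fix $t>0$ and let $p=\mathbb P(Z>t)$. Take $b_0=0$, $A=[\mathrm{Id},-\mathrm{Id}]$, so that $P=2N$, and $\tau^2=N\,\mathbb E\min(Z^2,t^2)$.

With probability tending to one as $N\to\infty$, we have $\|b\|>\tau$. Then $y$ is the soft thresholding of $b$ at the level $t_N$ defined by $\sum_i\min(b_i^2,t_N^2)=\tau^2$. The law of large numbers and monotonicity in the threshold give, in probability,
$$t_N\to t,\qquad \#I/P\to p,\qquad \|y\|^2/P\to\mathbb E(Z-t)_+^2.$$
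The last two limits also hold in mean, since $\#I\le P$ and $\|y\|^2/P$ is bounded by the uniformly integrable variable $\|b\|^2/P$. By symmetry, $\mathbb Ey=0$. Therefore
$$\frac{VL}d\longrightarrow\frac{\mathbb E(Z-t)_+^2}p\,\log\frac ep.$$
By (4), this tends to $1$ as $t\to\infty$. A diagonal sequence proves point (3). □

## 3 Examples and consequences

### 3.1 Basis Pursuit on noisy data

Let $X$ be any $N$-by-$n$ matrix of rank $N$, whose columns are nonzero and have squared norm at most $N$. Let $\hat\beta$ minimize $\|\beta\|_1$ under the constraint $X\beta=b$, with our rule for ties.

We take $A=[X,-X]$, so that $\hat\beta=x^+-x^-$. Almost surely, $b$ is not a combination of fewer than $N$ atoms, so $d=N$. Also $x_i^+x_i^-=0$, so these two coordinates have nonpositive covariance. For every $\beta_0$, Theorem 1 and (4) give
$$\mathbb E\|\hat\beta-\beta_0\|^2\ge\sigma^2\,\frac{2n}N\,v\Big(\frac N{2n}\Big)\sim\frac{\sigma^2}{\log(n/N)}\qquad(n/N\to\infty).$$
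The right side is the value obtained in [19], with high probability, for Gaussian designs. No other design with this normalization has a smaller mean squared error, to first order.

### 3.2 A reverse Poincaré inequality

Take $\sigma=1$ and $\varphi=\frac12\|\cdot\|^2$. The residual is then the projection of $b$ onto $\{c:A^tc\le\mathbf 1_P\}$, the feasible set of the predual problem in [12]. Up to a translation, this is an arbitrary polyhedron with nonempty interior defined by $P$ inequalities.

The map $y$ is $1$-Lipschitz. On the set of data with support $I$, it equals $\Pi_Ib$ plus a constant. Its Jacobian is thus $\Pi_I$ almost everywhere, and $d=\mathbb E\|\nabla y\|_F^2$. Theorem 2 and the Gaussian Poincaré inequality give
$$\frac{1-CL^{-1/10}}L\ \mathbb E\|\nabla y\|_F^2\ \le\ \operatorname{Var}y\ \le\ \mathbb E\|\nabla y\|_F^2.$$

For $(D)$ with $\tau\le\sigma\sqrt N$, there is a similar upper bound. Indeed, (3) yields
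$$\operatorname{Var}y\le\mathbb E\|y-b_0\|^2=\mathbb E\|r\|^2-\sigma^2N+2\sigma^2d\le2\sigma^2d.$$

### 3.3 Approximation of white noise

Let $b_0=0$ and $\sigma=1$. Allow the output of $(D_\varphi)$ to be corrected by a deterministic factor $a$ and a deterministic shift $c$. If $\operatorname{Var}y<\infty$, (3) and Theorem 2 give, as $d/P\to0$,
$$N-\min_{a,c}\mathbb E\|b-ay-c\|^2=\frac{d^2}{\operatorname{Var}y}\le(1+o(1))\,dL.$$

In comparison, keeping the coordinates of $b$ which exceed $t$ uses $d=Np$ atoms on average, out of $P=N$. It captures the energy $N\,\mathbb E[Z^2\mathbf 1_{Z>t}]\sim2dL$. So, for the same $d$ and $P$, a rescaled $l^1$ solution asymptotically captures at most half as much energy as hard thresholding, whatever the dictionary and the data fidelity term.

A suitable multiple of hard thresholding also satisfies (3), and its variance is equivalent to $d/(2L)$. This is why (3) and the counting of supports cannot alone prove point (2) of Theorem 2.

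## 4 Perspectives

- Theorem 1 is exact, whereas Theorem 2 is sharp only to first order. We do not know whether $\operatorname{Var}y\ge\sigma^2P\,v(d/P)$ always holds, even for the Lasso.
- The error term $L^{-1/10}$ comes from our proof and decreases very slowly. The sparsest experiments of [12] use about $0.3\%$ of the signed atoms. At that density, Theorem 1 gives a coefficient variance of at least about $0.17\,\sigma^2$ per selected normalized atom, but for the image only point (1) of Theorem 2 is informative.
- Our results concern exact solutions. In the PPPA, the proximal center depends on $b$, so Lemma 1 does not apply to the iterates. It is open whether stopping the algorithm early can give less noise per atom.

## References

[1] A. Barvinok and J. A. Hartigan. Maximum entropy Gaussian approximations for the number of integer points and volumes of polytopes. *Advances in Applied Mathematics*, 45, 2010.

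[2] P. C. Bellec. The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

[3] P. C. Bellec and C.-H. Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Annals of Statistics*, 49, 2021.

[4] P. J. Bickel, Y. Ritov, and A. B. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics*, 37, 2009.

[5] T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.

[6] M. Dereziński, R. Khanna, and M. W. Mahoney. Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method. In *NeurIPS*, 2020.

[7] A. Deshpande, L. Rademacher, S. Vempala, and G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory of Computing*, 2, 2006.

[8] C. Dossal, M. Kachour, J. Fadili, G. Peyré, and C. Chesneau. The degrees of freedom of the Lasso for general design matrix. *Statistica Sinica*, 23, 2013.

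[9] J. D. Lee, D. L. Sun, Y. Sun, and J. E. Taylor. Exact post-selection inference, with application to the lasso. *Annals of Statistics*, 44, 2016.

[10] Y. Ma, M. Navjeevan, and B. Salahub. Choosing the dictionary and penalty for IV-LASSO. arXiv:2609.07033, 2026.

[11] F. Malgouyres. Rank related properties for basis pursuit and total variation regularization. *Signal Processing*, 87, 2007.

[12] F. Malgouyres and T. Zeng. A Predual Proximal Point Algorithm solving a Non Negative Basis Pursuit Denoising model. hal-00133050, version of October 2008.

[13] A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum (Szeged)*, 34, 1973.

[14] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *SODA*, 2012.

[15] R. T. Rockafellar and R. J.-B. Wets. *Variational Analysis*. Springer, 1998.

[16] D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. In *AISTATS*, 2016.

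[17] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, 6, 1996.

[18] R. J. Tibshirani and J. Taylor. Degrees of freedom in lasso problems. *Annals of Statistics*, 40, 2012.

[19] G. Wang, K. Donhauser, and F. Yang. Tight bounds for minimum $\ell_1$-norm interpolation of noisy data. In *AISTATS*, 2022.

[20] H. Zou, T. Hastie, and R. Tibshirani. On the "degrees of freedom" of the lasso. *Annals of Statistics*, 35, 2007.
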